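# Boltzmann Manifolds of Least Volume

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Under the Fisher metric the probability simplex is a part of a round sphere, and the Boltzmann machines with a given wiring form a surface in it. We ask when this surface is minimal, in the sense that its mean curvature vanishes, and answer the question for every wiring. Without hidden units it is minimal exactly when the wiring is a forest. With hidden units it is minimal exactly when the visible distributions fill an open part of a decomposable graphical model. We also prove two theorems on arbitrary exponential families over a finite set. If such a family is minimal, its m-projection never increases volume, so that each compact piece is the unique surface of least volume spanning its boundary. The minimal families are classified in every dimension and codimension: they are the families generated by a certain kind of sequential coin tossing.**

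## I. Introduction

Fixing the wiring of a Boltzmann machine (Ackley, Hinton, and Sejnowski [1]) and varying its weights and thresholds produces a submanifold $B$ of the manifold $S$ of all positive distributions. Amari, Kurata, and Nagaoka [2] proposed to study how $B$ is placed in $S$. In the absence of hidden units they found that $B$ is straight for the e-connection, that it is in general bent for the m-connection, and that learning computes the m-projection from $S$ onto $B$. With hidden units the e-flatness is lost as well.

Since $S$ is Riemannian, we may ask whether the bending is balanced, as it is in a soap film. For which wirings is the Boltzmann manifold a minimal submanifold of $S$? The question has a statistical meaning. The m-mean curvature of a model gives the direction in which a fitted distribution should be moved off the model to improve prediction (Komaki [3]), and for an e-flat model it is a constant multiple of the Riemannian mean curvature. We shall see that it also decides whether the m-projection can magnify volume.

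Some special cases follow from work in Euclidean geometry. Matrices of fixed rank form a minimal submanifold (Bordemann, Choe, and Hoppe [4], Kozhasov [5]), and many determinantal cones minimize volume (Kerckhove and Lawlor [6]). Tensors of fixed multilinear rank are also minimal (Heaton, Kozhasov, and Venturello [7]), and rank one covers the machine with no connections. The classification of minimal hypersurfaces of product form (Jiu and Sun [8]) covers exponential families of codimension one. To our knowledge, no classification is available in higher codimension, and hidden units have not been considered.

The families that emerge are related to those with a rational maximum likelihood estimator. Among graphical models these are the decomposable ones (Geiger, Meek, and Sturmfels [9]; see also Coons and Sullivant [10] and Mano [11]). Huh [12] proved that any rational estimator is a product of powers of linear forms. Here rationality is not assumed, and a formula of that type is deduced from the curvature equation.

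Section II expresses minimality as a conservation law along learning trajectories. Section III shows that a minimal e-flat manifold has least volume, and Section IV determines all such manifolds. Sections V and VI answer the question for machines without and with hidden units.

## II. The Mean Curvature of an e-Flat Submanifold

### A. Notation

Let $X$ be a finite set and $S$ the manifold of positive distributions on $X$, with the Fisher metric. The map $p\mapsto y=2\sqrt p$ identifies $S$ isometrically with the positive part of a sphere in $\mathbb R^X$. A submanifold of a sphere is minimal if and only if the cone over it is minimal in $\mathbb R^X$. If the cone has induced metric $g_{ab}$ in some local coordinates, the condition is

$$\sum g^{ab}\,\partial_a\partial_b y\in\operatorname{span}\{\partial_a y\}. \tag{1}$$

An e-flat submanifold is specified by a positive function $c$ and a linear space $L\subset\mathbb R^X$ containing the constants:

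$$\hat M=\{c\,e^f: f\in L\},\qquad M=\hat M\cap S.$$

Let $\mathbf f=(f_1,\dots,f_d)$ be a basis of $L$, so that $M$ has dimension $m=d-1$. For any positive $p$, put

$$\eta=\sum_x p(x)\mathbf f(x),\qquad G(p)=\sum_x p(x)\mathbf f(x)\mathbf f(x)^{\mathsf T},\qquad \Gamma(p)=\det G(p).$$

Writing $p=c\,e^{\theta\cdot\mathbf f}$, both $\theta$ and $\eta$ are coordinate systems on $\hat M$, and $G=\partial\eta/\partial\theta$. The m-projection $\Pi q$ of $q\in S$ is the unique point of $M$ having the same $\eta$ as $q$.

The orthogonal projection onto $L$ for the inner product $\langle u,v\rangle_p=\sum p\,uv$ has the kernel

$$K_p(x,x')=\mathbf f(x)^{\mathsf T}G(p)^{-1}\mathbf f(x').$$

We write $K_p(x)=K_p(x,x)$. This function is the sum of the squares of any orthonormal basis of $L$. Finally, $\partial_x$ denotes differentiation on $\hat M$, in the $\eta$-coordinates, along the constant vector $\mathbf f(x)$.

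### B. A Conservation Law

*Theorem 1:* The following conditions are equivalent.

1) $M$ is minimal.
2) The function $x\mapsto K_p(x)$ belongs to $L$ for every $p\in\hat M$.
3) $\partial_x\{p(x)/\Gamma\}=0$ on $\hat M$ for every $x\in X$.

They hold as soon as some nonempty open part of $M$ is minimal.

*Proof:* In the $\theta$-coordinates, $\partial_a y=\sqrt p\,f_a$ and $\partial_a\partial_b y=\frac12\sqrt p\,f_af_b$, and the induced metric is $G$. Hence (1) states that $K_p\in L$.

Since $\partial_x\theta=G^{-1}\mathbf f(x)$, we have

$$\partial_x\log p(x')=K_p(x,x')=\partial_{x'}\log p(x). \tag{2}$$

Therefore $\partial_x\log\Gamma=\operatorname{tr}(G^{-1}\partial_xG)=\sum_{x'}K_p(x,x')K_p(x')p(x')$, and

$$\partial_x\log\frac{p(x)}{\Gamma}=K_p(x)-\sum_{x'}K_p(x,x')K_p(x')p(x').$$

The right side is the component of $K_p$ orthogonal to $L$, so 2) and 3) are equivalent. It is analytic in $\theta$, which gives the last assertion. ∎

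Condition 3) can be read in terms of learning. By [2, Theorem 5], Riemannian steepest descent of the divergence moves $\eta$ along a straight line. If the environment always presents the pattern $x$, the trajectory is $\eta(\tau)=e^{-\tau}\eta(0)+(1-e^{-\tau})\mathbf f(x)$. Now $\Gamma/p(x)$ is homogeneous of degree $m$. So $M$ is minimal exactly when $\Gamma/p(x)$ is proportional to $e^{-m\tau}$ along every such trajectory.

## III. Projection and Volume

Vanishing mean curvature usually means only that volume is stationary. For an e-flat manifold it implies a global inequality.

*Theorem 2:* The largest factor by which the differential of $\Pi$ at $q\in S$ multiplies $m$-dimensional volume is

$$J(q)=\sqrt{\Gamma(q)/\Gamma(\Pi q)}.$$

It is attained only on the tangent space of $M_q=\{q\,e^f:f\in L\}\cap S$. The manifold $M$ is minimal if and only if $J\le1$ throughout $S$.

*Proof:* Take $f_1=1$ and let $C_q$ be the covariance matrix of $f_2,\dots,f_d$ under $q$, so that $\det C_q=\Gamma(q)$. Put $p=\Pi q$.

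A tangent vector at $q$ has the form $qu$ with $E_q[u]=0$, and its squared length is $E_q[u^2]$. It is annihilated by $d\Pi$ exactly when $\langle u,L\rangle_q=0$. Thus $d\Pi$ is the orthogonal projection onto the tangent space of $M_q$, followed by an isomorphism. This isomorphism is the identity in the $\eta$-coordinates, in which the metrics of $M_q$ and $M$ are $C_q^{-1}$ and $C_p^{-1}$. The first two assertions follow.

If $K_p\in L$, then $E_q[K_p]=E_p[K_p]=d$. The inequality of arithmetic and geometric means gives

$$J(q)^2=\det\{G(p)^{-1}G(q)\}\le\Big(\tfrac1d\operatorname{tr}\{G(p)^{-1}G(q)\}\Big)^d=\Big(\tfrac1dE_q[K_p]\Big)^d=1.$$

Conversely, if $J\le1$, then $p$ maximizes $\log\Gamma$ on $\Pi^{-1}(p)$. Differentiating, we find that $\sum v(x)K_p(x)=0$ whenever $\sum v(x)\mathbf f(x)=0$. Hence $K_p\in L$. ∎

The determinant estimate is the one used in optimal design (Kiefer and Wolfowitz [13]). We combine it with the method of calibrations and volume-decreasing retractions (Harvey and Lawson [14], Lawlor [15]).

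*Theorem 3:* Let $M$ be minimal, with $m\ge1$, and let $\Omega\subset M$ be a compact domain with smooth boundary. Let $\Sigma$ be a compact $m$-manifold, orientable or not, immersed in $S$ so that its boundary is mapped diffeomorphically onto $\partial\Omega$. Then

$$\operatorname{vol}\Sigma\ge\operatorname{vol}\Omega,$$

and equality requires the image of $\Sigma$ to be $\Omega$.

*Proof:* The manifold $M$ is diffeomorphic to $\mathbb R^m$, and $\Pi$ fixes $\partial\Omega$. Hence $\Pi|_\Sigma$ has degree one, modulo 2, over the interior of $\Omega$, and its image contains $\Omega$. The inequality follows from $J\le1$.

In the case of equality, Theorem 2 shows that $\Sigma$ is tangent to $M_q$ at each of its points $q$. The manifolds $M_q$ foliate $S$, so each component of $\Sigma$ lies in one leaf. A closed $m$-manifold cannot be immersed in $\mathbb R^m$. Every component therefore has boundary and lies in $M$. An immersed manifold in $M$ that covers $\Omega$ and has the same volume has no point outside $\Omega$. ∎

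There is thus no intermediate case. Either every piece of $M$ has least volume, or every open piece can be made smaller by a compactly supported deformation.

## IV. The Minimal e-Flat Submanifolds

### A. Coin Families

States on which all functions of $L$ agree occur in fixed proportions throughout $M$. Merging them changes neither $G$ nor $K_p$, and so does not affect minimality. We assume from now on that $L$ separates the states.

We call a nonempty set $T\subset X$ an *event* if $1_T\in L$. To *split $M$ along $T$* means the following. Draw $x$ from some $p\in M$. If $x\in T$, toss a coin whose bias $\kappa\in(0,1)$ is a new parameter, and on heads replace $x$ by a new copy $x^+$. Let $T^+$ be the set of copies, and let $\pi:X\cup T^+\to X$ forget the toss. The resulting distributions form an e-flat family with function space

$$\{f\circ\pi:f\in L\}\oplus\mathbb R1_{T^+}.$$

A *coin family* is a family obtained from the one-point family by finitely many splittings. The convex supports of coin families are 0–1 examples of the polytopes of Nakajima [16].

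*Theorem 4:* The following conditions are equivalent.

a) $M$ is minimal.

b) There are integers $r_T$, indexed by the events, and constants $\gamma(x)$ such that

$$p(x)=\gamma(x)\prod_{T\ni x}p(T)^{r_T}\qquad(p\in\hat M,\ x\in X). \tag{3}$$

c) $M$ is a coin family.

To see that c) implies a), consider one splitting. The function $u=1_{T^+}-\kappa1_{T\cup T^+}$ is orthogonal to every $f\circ\pi$. The new function $K$ is therefore $K_p\circ\pi$ plus a multiple of $u^2$. Since $u^2$ is a combination of $1_{T^+}$ and $1_{T\cup T^+}$, condition 2) of Theorem 1 is preserved.

The other two implications occupy the rest of this section.

### B. From Curvature to a Product Formula

*Lemma 1:* If $M$ is minimal, then $L$ has a basis of functions with values in $\{0,1\}$.

*Proof:* Assume $d\ge2$. The nonnegative functions in $L$ form a pointed polyhedral cone with nonempty interior, so its extreme rays span $L$. Let $f$ generate an extreme ray, and let $\Phi$ be its zero set. The only members of $L$ that vanish on $\Phi$ are the multiples of $f$.

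Put $p_\lambda=pe^{-\lambda f}$ and $\varepsilon=\langle f,f\rangle_{p_\lambda}$, which tends to zero as $\lambda\to\infty$. Complete $f$ to a basis $f,u_2,\dots,u_d$, and replace each $u_a$ by $u_a-\langle u_a,f\rangle_{p_\lambda}f/\varepsilon$. The coefficient of $f$ is a weighted average of $u_a/f$ over $\{f>0\}$, so the new functions stay bounded. Their Gram matrix is bounded below by its part on $\Phi$, which is a fixed positive definite matrix. Hence

$$K_{p_\lambda}=f^2/\varepsilon+O(1).$$

It follows that $f^2\in L$. Since $f^2$ vanishes on $\Phi$, it is a multiple of $f$, and $f$ takes only one nonzero value. ∎

Using such a basis, we identify $x$ with $\mathbf f(x)\in\{0,1\}^d$. Then $L$ consists of the linear functions of $x$, and $p(x)=c(x)t^x$ with $t_a=e^{\theta^a}$.

*Lemma 2:* If $M$ is minimal, then (3) holds.

*Proof:* The map $t\mapsto\eta$ is polynomial, and its Jacobian is not identically zero. Over the complement of an algebraic hypersurface $\mathcal H\subset\mathbb C^d$ it is a finite unramified covering on which all $t_a$ and $\Gamma$ are nonzero. Thus $p(x)$ and $\Gamma$ are algebraic functions of $\eta$. Relation (2) and the conservation law are rational identities in $t$, so they hold on every branch.

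Let $h$ be an irreducible polynomial defining a component of $\mathcal H$. Fix any branch near a general point $\eta_0$ of that component. Each $p(x)$, and also $\Gamma$, has a convergent Puiseux expansion there in powers of $h$. Put

$$T=\{x\in X:\partial_xh\not\equiv0\}.$$

This set is nonempty because $X$ spans $\mathbb C^d$. As $\partial_xh$ has lower degree than $h$, the linear function $f(x)=\partial_xh(\eta_0)$ is nonzero exactly on $T$.

For $x\in T$, the function $p(x)/\Gamma$ is constant on lines parallel to $x$, and these cross $h=0$ transversally. It is therefore single-valued, holomorphic, and nonzero near $\eta_0$. In the identity

$$\sum_xf(x)p(x)=\Gamma\sum_{x\in T}f(x)\frac{p(x)}{\Gamma},$$

the left side is a nonzero linear function of $\eta$. Hence $\Gamma$ is single-valued, with some integer order $r$ along $h=0$. The same is then true of $p(x)$ for every $x\in T$.

For $x'\notin T$, choose $x\in T$. Since $\partial_{x'}h\equiv0$, the function $\partial_{x'}\log p(x)$ is holomorphic near $\eta_0$. By (2) it equals $\partial_x\log p(x')$. Integration along lines parallel to $x$ shows that $\log p(x')$ is holomorphic near $\eta_0$.

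Thus no branch of $p$ changes along a small loop around a general point of $\mathcal H$. Such loops and their conjugates generate the fundamental group of $\mathbb C^d\setminus\mathcal H$. Consequently $p(x)$ is single-valued and algebraic, hence rational in $\eta$. Its order along $h=0$ is $r1_T(x)$.

Suppose $r\ne0$. For $x,x'\in T$, comparison of the poles in (2) shows that $h$ divides $\partial_xh-\partial_{x'}h$, which therefore vanishes. So $f$ is constant on $T$, and $T$ is an event. Moreover, the gradient of $h$ is everywhere proportional to that of the linear form $\eta\mapsto p(T)$, so $h$ is a polynomial in that form. Now $h$ is irreducible, and it is homogeneous because $p(x)$ is homogeneous in $\eta$. Hence $h$ is a constant multiple of $p(T)$. Factoring the rational function $p(x)$ gives (3). ∎

### C. Faces and Factors

Assume now that (3) holds. Taking logarithms and differences shows that the indicators of events span $L$. We may again regard $X$ as a subset of $\{0,1\}^d$ and $L$ as its space of linear functions. Linear independence of the coordinates is not used in this subsection.

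A *face* is a nonempty zero set $\Phi$ of a nonnegative $f\in L$. Every event is a face. A face carries the e-flat family defined by $c|_\Phi$ and $L|_\Phi$. Replacing $p$ by $pe^{-\lambda f}$ and letting $\lambda\to\infty$, we see that this family also satisfies (3), with each $T$ replaced by $T\cap\Phi$. The exponent of $\Phi$ itself is then

$$\rho(\Phi)=\sum_{T\supset\Phi}r_T.$$

Call a minimal event an *atom*. We have

$$\rho(\{x\})=1\ \text{ for every state }x,\qquad r_A=1\ \text{ for every atom }A. \tag{4}$$

The first relation expresses the homogeneity of (3). For the second, take $x\in A$ and replace $p$ by $pe^{-\lambda1_A}$. Both $p(x)$ and $p(A)$ are multiplied by $e^{-\lambda}$, whereas $p(T)$ has a positive limit for every other event $T$.

For nonempty $\Phi\subset X$, put

$$Z_\Phi(t)=\sum_{x\in\Phi}c(x)t^x.$$

The *factors of $\Phi$* are the irreducible factors of $Z_\Phi$ that are not monomials. Let $\omega(\Phi)$ be their number. Since $Z_\Phi$ has degree at most one in each variable, its factors involve disjoint sets of variables. Apart from constant coordinates, $\Phi$ is the Cartesian product of their sets of exponents.

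For a factor $Q$, we obtain a *$Q$-fibre* of $\Phi$ by fixing all coordinates that do not occur in $Q$. A $Q$-fibre has $Q$ as its only factor, and it is a face if $\Phi$ is.

All $Q$-fibres, in whatever set they arise, are translates of one another. The linear function $1_T$ of an event $T$ is therefore constant on each of them or on none. In the second case we say that $T$ *cuts* $Q$. An event cuts at most one factor of $\Phi$, because otherwise $1_T$ would take at least three values. If it cuts none, then $1_T$ is constant on $\Phi$.

A *port* of an event $E$ is a factor of $E$ that is cut by some event contained in $E$.

*Lemma 3:*

1) If $Q$ is a port of $E$, every subset of $X$ having $Q$ as a factor is contained in $E$.
2) If the event $E$ is not an atom and $r_E\ne0$, then $E$ has at least two ports.
3) Every face satisfies $\rho(\Phi)=1-\omega(\Phi)$.

*Proof:* 1) Let $T\subset E$ cut $Q$. Every $Q$-fibre meets $T$, and hence meets $E$. Since $E$ does not cut $Q$, the whole fibre lies in $E$.

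2) A proper subevent of $E$ cuts some factor $Q$ of $E$, which is thus a port. For $x\in E$, formula (3) is the identity

$$c(x)t^x=\gamma(x)\prod_{T\ni x}Z_T(t)^{r_T}.$$

The factor $Q$ must cancel, so it is a factor of some event $T'\ne E$. By 1), $T'$ is a proper subevent of $E$. It does not cut $Q$, so it cuts a second factor of $E$.

3) If $\omega(\Phi)=0$, then $\Phi$ is a point, and (4) applies. If $\omega(\Phi)=1$, some coordinate is nonconstant on $\Phi$, so $\Phi$ is not an atom of its own family. Applying 2) to that family gives $\rho(\Phi)=0$.

In general, fix $x\in\Phi$ and let $\Phi_1,\dots,\Phi_\omega$ be the fibres through $x$. An event containing $x$ either contains $\Phi$ or fails to contain exactly one $\Phi_a$. Summing $r_T$ over the events of the second kind, we obtain

$$1-\rho(\Phi)=\sum_a\{1-\rho(\Phi_a)\}=\omega(\Phi).\qquad∎$$

### D. Removing the Last Coin

We prove that b) implies c) by induction on $|X|$. Let $|X|\ge2$. We first find two disjoint events $A,A'$ such that

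$$Z_A/Z_{A'}=\beta\,t^v \tag{5}$$

for a constant $\beta>0$ and an integer vector $v$.

Suppose that only atoms have nonzero exponents. By (4), each $x$ lies in exactly one atom $A$, and (3) gives $c(x)t^x=\gamma(x)Z_A$. Hence $A=\{x\}$, and any two points satisfy (5).

Otherwise, consider all ports of all nonatomic events with nonzero exponent. Choose among them a port $Q$ with the fewest terms, and let $E$ be its event. Let $T\subset E$ cut $Q$, and let $A$ be an atom contained in $T$. Since $A$ contains no $Q$-fibre, it cuts $Q$, and it cuts no other factor of $E$. Therefore

$$Z_A=Q_A\,Z_E/Q, \tag{6}$$

where $Q_A$ is the sum of some but not all of the terms of $Q$.

We claim that any event $E'\supsetneq A$ with $r_{E'}\ne0$ contains $E$. By Lemma 3, $E'$ has two ports, so it has a port $Q'$ that $A$ does not cut. Then $A$ is a union of $Q'$-fibres of $E'$, and $Q'$ is a factor of $A$. If $E\not\subset E'$, part 1) of the lemma shows that $Q'$ is not a factor of $E$. By (6) it divides $Q_A$. Since factors involve disjoint variables, $Q'$ has no more terms than $Q_A$, and hence fewer than $Q$. This contradicts the choice of $Q$.

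The claim and (4) give $\rho(A)=1+\rho(E)$, that is, $\omega(A)=\omega(E)-1$. By (6), $Q_A$ is a monomial. The same argument applies to an atom $A'$ in the event $E\setminus T$, and (5) follows.

Relation (5) means that $A=A'+v$ and that $c(x+v)=\beta c(x)$ on $A'$. Let $X'$ be the face $X\setminus A$. Define $\pi:X\to X'$ by $\pi(x)=x-v$ on $A$ and $\pi(x)=x$ elsewhere. For each $f\in L$, the difference $f-f\circ\pi$ is a multiple of $1_A$. Hence

$$L=\{f\circ\pi:f\in L|_{X'}\}\oplus\mathbb R1_A,\qquad c=(c\circ\pi)\,\beta^{1_A}.$$

So $M$ is obtained by splitting the family on $X'$ along $A'$. That family satisfies (3), and it is a coin family by induction. This proves Theorem 4. ∎

Since (3) passes to faces, the family on any face of a minimal family is minimal.

## V. Machines Without Hidden Units

Let $X=\{0,1\}^V$. With the next section in view, we allow interactions of any order. Let $\Delta$ be a collection of subsets of $V$ that contains the singletons and is closed under taking subsets. Let $L_\Delta$ be spanned by the products $\prod_{i\in I}x_i$ for $I\in\Delta$, and let $M_\Delta$ be the corresponding family with $c=1$. The Boltzmann manifold $B$ is the case in which the nonempty members of $\Delta$ are the neurons and the connected pairs.

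We call $\Delta$ *decomposable* if it is the set of all cliques of a graph with no chordless cycle of length four or more.

*Theorem 5:* The manifold $M_\Delta$ is minimal if and only if $\Delta$ is decomposable. In particular, $B$ is minimal if and only if the wiring is a forest, and in that case it has least volume in the sense of Theorem 3.

*Proof:* If $\Delta$ is decomposable, the neurons can be ordered so that the earlier neighbors of each one form a clique (Lauritzen [17]). Each firing pattern of this clique is an event of the family on the earlier neurons. We add the next neuron by splitting once along each of these events. Thus $M_\Delta$ is a coin family.

If $\Delta$ is not decomposable, there are two possibilities. The first is that some set of $k\ge3$ neurons is not in $\Delta$ although all its proper subsets are. In that case we pass to the face on which all other neurons are zero.

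The second is that the graph of $\Delta$ has a chordless cycle $1,\dots,\ell$ with $\ell\ge4$. In that case we set all other neurons to zero and impose $x_3=\dots=x_\ell$. This defines a face, because $(x_i-x_{i+1})^2\in L_\Delta$. It has $k=3$ free neurons, connected in a triangle.

In both cases the face is $\{0,1\}^k$, and its function space is $\{f:\sum\sigma f=0\}$, where $\sigma(x)=(-1)^{x_1+\dots+x_k}$. Put $u=1/p$. The orthogonal complement of this space is spanned by $\sigma u$, so $K_p=u-u^2/\sum u$. Hence

$$\Big(\sum u\Big)\sum\sigma K_p=2\{e_2(u_{\rm even})-e_2(u_{\rm odd})\},$$

where $e_2$ is the second elementary symmetric polynomial. Let $u$ equal $2$ and $1/2$ at two even states and $1$ elsewhere. Then $\sum\sigma\log p=0$, so $p$ belongs to the cone of the family. The right side equals $2^{k-1}-2\ne0$. The face is not minimal, and so neither is $M_\Delta$.

For $B$, decomposability excludes both triangles and longer chordless cycles, so it means that the wiring has no cycle. ∎

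For a forest, Theorem 2 becomes an explicit inequality. Let $q$ be any distribution in $S$, with marginals $q_i$ and $q_{ij}$. Let $C_q$ be the covariance matrix of the variables $x_i$ and of the products $x_ix_j$ along the edges. Then

$$\det C_q\le\prod_{\text{edges }ij}\ \prod_{a,b}q_{ij}(a,b)\ \prod_i\{q_i(0)q_i(1)\}^{1-\deg i}. \tag{7}$$

Indeed, the right side is $\Gamma(\Pi q)$. By the orthogonality noted after Theorem 4, a root $i$ contributes the factor $q_i(0)q_i(1)$, and attaching $j$ to $i$ contributes $\prod_aq_{ij}(a,0)q_{ij}(a,1)/q_i(a)$. When there are no edges, (7) is Hadamard's inequality.

## VI. The Effect of Hidden Units

### A. The Visible Manifold

Consider an arbitrary wiring with a nonempty set $V$ of visible units. Let $B_V$ be the set of marginal distributions on $X=\{0,1\}^V$. This set may have singularities. A *regular piece* of it is the image of a small neighborhood of a parameter at which the parametrization has maximal rank. That rank is $\dim B_V$.

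Call a connected component $C$ of the hidden part of the network a *cluster*, and let $N(C)$ be the set of its visible neighbors. Let $\Delta$ be generated by the visible units, the connected visible pairs, and the sets $N(C)$.

We write $t_i$ and $t_{ij}$ for the exponentials of the biases and weights, and add a scale factor $t_0$. The cone over $B_V$ is parametrized by

$$P(x;t)=t_0\prod_{i\in V}t_i^{x_i}\prod_{ij\subset V}t_{ij}^{x_ix_j}\prod_CZ_{C,\,x_{N(C)}}(t), \tag{8}$$

where

$$Z_{C,a}(t)=\sum_{h\in\{0,1\}^C}\ \prod_{j\in C}t_j^{h_j}\prod_{jk\subset C}t_{jk}^{h_jh_k}\prod_{i\in V,\,j\in C}t_{ij}^{a_ih_j}.$$

All products over pairs are restricted to connected pairs. Since $\log P\in L_\Delta$, we have $B_V\subset M_\Delta$.

*Theorem 6:* If some regular piece of $B_V$ is minimal, then $\dim B_V=\dim M_\Delta$ and $\Delta$ is decomposable. Conversely, under these two conditions every regular piece is minimal and has least volume in the sense of Theorem 3.

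The converse follows from Theorems 3 and 5, because every regular piece is then open in $M_\Delta$. For the direct statement we examine the minimal surface equation at complex weights for which one of the sums $Z_{C,a}$ vanishes.

### B. Three Preliminary Facts

Assume that a regular piece is minimal, and put $D=\dim B_V+1$. Function spaces are now taken over $\mathbb C$.

First, the polynomials $Z_{C,a}$ are irreducible and pairwise nonproportional. Each has constant term one and degree at most one in every variable, so its set of exponents is the product of those of its factors. If the variable of an edge at $j\in C$ occurs, its exponent never exceeds that of $t_j$. These two variables must then belong to the same factor. Since $C$ is connected, there is only one factor. Distinct pairs $(C,a)$ involve distinct sets of variables.

Second, let $N$ be a maximal member of $\Delta$, and let $A=\{x:x_N=a\}$. Then

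$$u\in L_\Delta,\quad u=0\text{ outside }A\quad\Longrightarrow\quad u\in\mathbb C1_A. \tag{9}$$

Indeed, $u=1_A\,u'(x_{V\setminus N})$. If $u'$ were nonconstant, the multilinear expansion of $u$ would contain a product over a set strictly larger than $N$.

Third, the minimal surface equation holds for a whole family of metrics. Let $t(\xi)$ be a holomorphic map of $D$ variables along which no $P(x)$ vanishes, and let $y_x=\sqrt{P(x;t(\xi))}$, with any local choice of roots. For $\lambda>0$ and a real affine function $f$ of the visible state, put

$$g_{ab}=\sum_x\lambda^{f(x)}\,\partial_ay_x\,\partial_by_x.$$

Then

$$\Big(\sum\operatorname{adj}(g)^{ab}\,\partial_a\partial_by\Big)\wedge\partial_1y\wedge\dots\wedge\partial_Dy=0. \tag{10}$$

To see this, begin with $f=0$ and with real $t(\xi)$ in the neighborhood that parametrizes the minimal piece. Equation (10) follows from (1) where $y$ is an immersion, and it is trivial elsewhere. Each component of its left side is a product of coordinates of $y$ and a rational function of $t$ and its first two derivatives. That rational function vanishes on a real open set, and hence identically. For general $f$, multiplying $P$ by $\lambda^f$ only rescales $t_0$ and the visible $t_i$. We may therefore apply the case $f=0$ to $\lambda^{f/2}y$, which gives (10).

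### C. Proof of Theorem 6

Let $\Lambda(t)$ be the matrix with entries $t_e\,\partial\log P(x)/\partial t_e$, where the rows are indexed by states and the columns by parameters. Its entries are rational in $t$, and its rank is $D$ for general $t$. Let $W(t)\subset L_\Delta$ be its column space.

*Lemma 4:* Let $C$ be a cluster such that $N=N(C)$ is maximal in $\Delta$. For general $t$, the space $W(t)$ contains every function of $x_N$.

*Proof:* Replacing $x_i$ by $1-x_i$ preserves the model, through an invertible linear change of the parameters $\log t$. It therefore suffices to show that $1_A\in W(t)$ for general $t$ and one set $A=\{x:x_N=a\}$.

*Case 1: No $D\times D$ minor of $\Lambda$ has a pole along any hypersurface $Z_{C,a}=0$.*

Let $t_e$ be a parameter of $C$, that is, one belonging to a unit of $C$ or to an edge meeting $C$. Fix the other parameters at general values. As a function of $t_e$, each minor has no finite pole. It is bounded at infinity, because each entry of $\Lambda$ is. Hence it is constant.

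The minors determine $W(t)$, which thus does not depend on the parameters of $C$. Choose any $a$, and take the column of $\Lambda$ belonging to a unit $j\in C$. Multiply it by $Z_{C,a}$, and let the parameters of $C$ approach a general point of $Z_{C,a}=0$. The limit is a nonzero multiple of $1_A$, and it lies in the fixed space $W$.

*Case 2: Some minor has a pole along $Z=Z_{C,a}=0$.*

Near a general point of this hypersurface, take local coordinates $(Z,\zeta)$ on the parameter space. By (8),

$$\log P=1_A\log Z+R(Z,\zeta),$$

where $R$ is holomorphic with values in $L_\Delta$. In these coordinates only the column $1_A/Z+\partial R/\partial Z$ of the Jacobian matrix has a pole. Since some minor has a pole, there are $D-1$ coordinates $\zeta_j$ such that

$$1_A,\ \partial R/\partial\zeta_1,\ \dots,\ \partial R/\partial\zeta_{D-1}\quad\text{are independent at }Z=0. \tag{11}$$

Fix the remaining coordinates and put $Z=\sigma^2$. On this slice, $y=\sigma^{1_A}e^{R/2}$ is holomorphic. At $\sigma=0$, the vector $\partial y/\partial\sigma$ has support exactly $A$, and the vectors $\partial y/\partial\zeta_j$ vanish on $A$. The latter vectors are independent by (9) and (11).

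Choose $x_0\in A$. We may then use as coordinates $s=y_{x_0}$ and a suitable collection $z$ of $D-1$ of the functions $y_x$ with $x\notin A$. In these coordinates,

$$\partial_sy_x=0\quad\text{at }s=0\qquad(x\notin A). \tag{12}$$

Equation (10) extends to $s=0$ by continuity. Wherever $g$ is invertible, it says that $\sum g^{ab}\partial_a\partial_by$ is a tangent vector. The components of this vector corresponding to $s$ and $z$ vanish, so

$$\sum g^{ab}\,\partial_a\partial_by_x=0\qquad(x\in X). \tag{13}$$

We now choose

$$f(x)=\sum_{i\in N}b_i|x_i-x_{0i}|-\sum_{i\notin N}b_i|x_i-x_{0i}|,$$

where the $b_i$ are distinct powers of two, the largest ones being assigned to $N$. This function is affine and injective on $X$. It is zero at $x_0$, negative on the rest of $A$, and positive outside $A$.

Fix $z$ and let $\lambda\to\infty$. The contribution of $A$ to $g$ tends to $ds^2$, coefficient by coefficient in $s$. At $s=0$, the other states contribute only the block

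$$H_\lambda=\sum_{x\notin A}\lambda^{f(x)}v_xv_x^{\mathsf T},\qquad v_x=\nabla_zy_x(0,z).$$

We claim that $H_\lambda^{-1}\to0$. The vectors $v_x$ span $\mathbb C^{D-1}$. Since the weights $f(x)$ are distinct, there is a unique basis among them of largest total weight, say $F$. By the Cauchy–Binet formula, $\det H_\lambda$ is asymptotic to a nonzero multiple of $\lambda^F$. Each cofactor is a similar sum over independent sets of size $D-2$. Such a set extends to a basis by adding a vector of positive weight, so its weight is less than $F$. This proves the claim.

We next show by induction that, for every $k\ge1$,

$$\partial_sy_x\equiv0\pmod{s^k}\qquad(x\notin A) \tag{14}$$

for all nearby $z$. The case $k=1$ is (12). If (14) holds for $k$, the contribution to $g$ of the states outside $A$ is congruent to $\operatorname{diag}(0,H_\lambda)$ modulo $s^k$. Hence, with limits taken coefficientwise,

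$$g\equiv\operatorname{diag}(1,H_\lambda)+o(1),\qquad g^{-1}\equiv\operatorname{diag}(1,0)+o(1)\pmod{s^k}.$$

The functions $y_x$ do not depend on $\lambda$. Passing to the limit in (13) gives $\partial_s^2y_x\equiv0\pmod{s^k}$. Together with (12), this is (14) for $k+1$.

Thus $\partial_sy$ vanishes identically outside $A$. For $s\ne0$, the vector $\partial_s\log P$ is a nonzero member of $W(t)$ supported on $A$. By (9), $1_A\in W(t)$ along the slice.

Condition (11) persists when the fixed coordinates are varied slightly, and the resulting slices fill an open set. The minors of order $D+1$ of the augmented matrix $(\Lambda\mid1_A)$ vanish on this set, and hence identically. So $1_A\in W(t)$ for general $t$. ∎

A maximal member of $\Delta$ that is not of the form $N(C)$ is a visible unit or a connected visible pair. Its functions belong to $W(t)$ directly by (8). With Lemma 4, this gives $W(t)=L_\Delta$ for general $t$, that is, $\dim B_V=\dim M_\Delta$.

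The given minimal piece is therefore open in $M_\Delta$. By Theorem 1 the whole of $M_\Delta$ is minimal, and by Theorem 5, $\Delta$ is decomposable. This proves Theorem 6. ∎

For example, a restricted Boltzmann machine with $n$ visible and $k\ge1$ hidden units has $M_\Delta=S$. Its dimension is $\min\{(n+1)(k+1),2^n\}-1$ (Montúfar and Morton [18]). Hence it has no minimal regular piece whenever $(n+1)(k+1)<2^n$.

Invariance under changes of the visible thresholds would not by itself force e-flatness. Divide the visible units into two groups, and require the matrix $\sqrt{p(x',x'')}$ to have a fixed rank, greater than one and less than full. This family has that invariance and is minimal by [4], [5], but it is not e-flat. A hidden unit sums probabilities rather than their square roots, and the proof uses this through the simple zeros of $P$ along $Z_{C,a}=0$.

## VII. Conclusions

We have determined all wirings for which the manifold of Boltzmann machines is a minimal submanifold of the probability simplex. Without hidden units they are the forests. Hidden units give a minimal manifold only by filling an open part of a decomposable model, so the curved manifolds characteristic of hidden units are never minimal.

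For exponential families on a finite set, the local condition of zero mean curvature has two global consequences. The family is generated by coin tosses, and its m-projection proves that no other surface with the same boundary has smaller volume. When a wiring without hidden units contains a cycle, surfaces of smaller volume exist. It remains to be seen whether the least of them is a useful statistical model.
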